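# Robust PCA on Unknown Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graph-regularized robust PCA replaces the nuclear norm by smoothness on a nearest neighbor graph. This graph has to be built from the corrupted data, yet the available guarantees assume that it already fits the clean data. We remove this assumption and determine what removing it costs.

Each entry of a bounded $p\times n$ matrix is exposed with probability $\rho<1/2$, and an adversary overwrites the exposed entries. For every integer $t$ we give a convex program, solvable in time $\mathrm{poly}(p,n^t)$, that learns the graph and the matrix together. Its mean error is at most a constant times the mean $K$-nearest-neighbor distance of the *clean* samples, plus $O(K^{-t}+\sqrt{\log n/p})$. Nothing is assumed about rank or incoherence.

For data of intrinsic dimension $d\ge2$ and $p\ge n$, the error is $O(n^{-1/(d+1/t)})$. The exponent approaches the optimal value $1/d$, whereas nuclear norm minimization cannot improve on $1/(d+1)$. If the corrupting values are fixed in advance, an $n\times n$ matrix whose columns form clusters of $n^{\epsilon}$ equal columns, at $\ell_1$ distance $n^{1/2+\epsilon}$ from each other, is recovered exactly in time $n^{O(1/\epsilon)}$. Finally, we prove that this trade-off between time and accuracy is necessary for statistical query algorithms.

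## I. Introduction

Many data matrices have large rank although every sample has close neighbors. Images of an object under a smoothly varying pose are one example, and data with many small clusters are another. If the neighbors are known, gross errors are easy to remove, since each entry can be replaced by a median over its neighborhood.

Can the same be done when the neighbors are unknown? They must then be found from the corrupted data, and gross errors can move a sample much farther than the distance to its neighbors.

### A. Focus of this work

Let $M\in[0,1]^{p\times n}$ be the clean matrix, with $n\ge 2$ columns (samples) $M_i$. Each entry belongs to the *exposed set* $\Omega$ independently with probability $\rho\in(0,1/2)$. We observe a matrix $X$ that equals $M$ outside $\Omega$. We consider two adversaries:

- An *adaptive* adversary sees $\Omega$ and then chooses the exposed entries of $X$ freely.
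- An *oblivious* adversary sets $X=Z$ on $\Omega$, for a matrix $Z$ that is independent of $\Omega$.

Either adversary may leave an exposed entry unchanged. We clip $X$ to $[0,1]$, which does not affect the clean entries.

We write $\kappa=1-2\rho$, and $\|v\|=\frac1p\sum_j|v_j|$ for $v\in\mathbb R^p$. The error of an estimate $U$ is
$$\mathrm{err}(U)=\frac1n\sum_i\|U_i-M_i\|.$$
The letters $C,c$ denote positive constants, which are absolute unless stated otherwise.

### B. Robust PCA and Related Work

Principal component pursuit solves
$$\min_U\ \|U\|_*+\lambda\|X-U\|_1. \tag{1}$$
It recovers incoherent low-rank matrices exactly from a constant fraction of randomly placed errors [3], [4].

Shahid, Perraudin, Kalofolias, Puy and Vandergheynst [1] proposed to replace the nuclear norm by Laplacian penalties on the $K$-nearest-neighbor graphs of the samples and of the features. Their experiments build the graphs from $X$. Their analysis, continued in [2], assumes that $M$ lies in the span of the low eigenvectors of the graphs that are used.

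Later methods apply (1) to local patches [5] or update the graph together with the estimate [6]. We know of no guarantee that these methods find correct neighborhoods under a constant fraction of gross errors. Singular value thresholding [7] and nearest neighbor estimators [8] do have guarantees for nonlinear models with unknown geometry. They require independent centered noise, which gross errors do not provide.

### C. Our Contributions

1. We give a convex program that competes with the best graph for the clean data, for every $M$ and every $\rho<1/2$, against an adaptive adversary (Theorem 4).
2. For nonlinear data of dimension $d$, it approaches the minimax exponent in polynomial time (Corollary 5). Program (1) provably does not (Proposition 7).
3. Against an oblivious adversary, we recover clusterable matrices of rank up to $n^{1-\epsilon}$ exactly, down to the separation at which the planted biclique problem becomes an obstacle (Theorem 6).
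4. We prove a matching statistical query lower bound. Error $O(K^{-t})$ costs $n^{O(t)}$, and improving on this order costs $n^{\Omega(t)}$ (Theorem 9).

### D. Connections and differences with the state-of-the-art

- Our program is a moment relaxation [9]. Relaxing the indicator vector of one cluster is an idea from the work on mixtures of Hopkins and Li [10] and of Kothari, Steinhardt and Steurer [11]. There, moments are estimated over many samples from each cluster. Here the clusters may be tiny or absent, and moments are taken over the features.
- Moment relaxations were combined with a robust loss in [12], for independent symmetric outliers. Our outliers may be biased and coordinated. The step that handles them is identity (6).
- Our corruption model is the matrix form of Massart noise, which is known to make learning halfspaces hard for statistical queries [13], [14]. Our lower bound uses moment matching, as in [15], with a hidden subset as in [16]. Lemma 8 is a variant of the extremal problem for limited independence studied in [17].

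## II. Robust PCA on Unknown Graphs

Fix integers $1\le K\le n$ and $t\ge1$. A *neighborhood* is a probability vector $w\in\mathbb R^n$ with all $w_i\le1/K$. We would like to cover the samples evenly by neighborhoods and give each neighborhood a center in $[0,1]^p$, so that the total $\ell_1$ distance from the samples to their centers is as small as possible. We relax this problem by keeping only the moments of $w$.

Let $\mathcal C$ be the cone of linear functionals $L$ on polynomials in $w_1,\dots,w_n$ of degree at most $2t+1$ that satisfy, for every $i$:

- **(a)** $L(q)\ge0$ for every monomial $q$;
- **(b)** $L\big((1-\sum_{i'} w_{i'})q\big)=0$ whenever $\deg q\le2t$;
- **(c)** $L\big((1/K-w_i)q\big)\ge0$ for every monomial $q$ of degree at most $2t$;
- **(d)** $L(w_iq^2)\ge0$ whenever $\deg q\le t$.

Evaluation at a neighborhood belongs to $\mathcal C$.

A *configuration* is a functional $L\in\mathcal C$ together with splittings
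$$L=L^0_{j,u}+L^1_{j,u},\qquad L^0_{j,u},\,L^1_{j,u}\in\mathcal C,$$
one for each feature $j$ and level $u\in[0,1)$, piecewise constant in $u$. The part $L^1_{j,u}$ stands for the neighborhoods whose center exceeds $u$ at feature $j$.

Let $x_{ji}(u)=\mathbf 1[X_{ji}>u]$, and let $\operatorname{avg}$ denote the uniform average over $j$ and $u$. The *coverage*, the *loss* and the *estimate* of sample $i$ are
$$y_i=L(w_i),$$
$$\ell_i=\operatorname{avg}\big[x_{ji}(u)L^0_{j,u}(w_i)+(1-x_{ji}(u))L^1_{j,u}(w_i)\big],$$
$$U_{ji}=\frac1{y_i}\int_0^1L^1_{j,u}(w_i)\,du\qquad(\text{if }y_i>0).$$
Our model is
$$\min\ \sum_i\ell_i\quad\text{over all configurations with } y_1=\dots=y_n=1. \tag{2}$$
The graph that it learns has the weights $L(w_iw_{i'})$.

Actual neighborhoods give configurations. Take neighborhoods $w^a$, weights $\mu_a\ge0$ and centers $c_a\in[0,1]^p$. Put $L(q)=\sum_a\mu_aq(w^a)$, and let $L^1_{j,u}$ collect the terms with $(c_a)_j>u$. Since $|r-r'|=\int_0^1|\mathbf 1[r>u]-\mathbf 1[r'>u]|\,du$ for $r,r'\in[0,1]$, this configuration has
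$$y_i=\sum_a\mu_aw^a_i,\qquad \ell_i=\sum_a\mu_aw^a_i\,\|X_i-c_a\|. \tag{3}$$

### A. Optimization Solution

Once $L$ is fixed, the splittings are optimized separately, and the best splitting depends on $(j,u)$ only through the vector $(x_{ji}(u))_i$. There are at most $p(n+1)$ such vectors. Hence (2) is a semidefinite program of size $p\,n^{O(t)}$, with all variables in $[0,n]$.

The ellipsoid method solves it to exponentially small error in time $\mathrm{poly}(p,n^t)$. Our proofs combine the constraints with coefficients of size at most $(n/\kappa)^{O(t)}$, so this numerical error is negligible and we omit it.

## III. Graphs Construction

### A. The graph of the corrupted data

The nearest neighbor graph of $X$ can be wrong even for two clusters. Let the columns of $M$ take two binary values at distance $\Delta<\rho$, each at least $K$ times. The adversary leaves the first cluster intact and flips every exposed entry of the second.

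For large $p$, a sample of the second cluster is at distance about $\rho+\kappa\rho$ from the other samples of its own cluster. It is at distance about $\rho+\kappa\Delta$ from the first cluster. All of its $K$ nearest neighbors are therefore in the wrong cluster.

### B. The graph of the clean data

Our benchmark is the best graph that could be chosen with knowledge of $M$.

**Definition 1.** A nonnegative $n\times n$ matrix $W$ is a *$K$-graph* if $\sum_aW_{ai}=1$ and $W_{ai}\le\frac1K\sum_{i'}W_{ai'}$ for all $a,i$. The *graph variation* of $M$ is
$$\mathrm{TV}_K(M)=\min_{W}\ \frac1n\sum_{a,i}W_{ai}\|M_a-M_i\|,$$
where the minimum is over all $K$-graphs.

The normalized adjacency matrix of any regular graph of degree at least $K$ is a $K$-graph. A standard greedy argument from facility location [18] relates the benchmark to nearest neighbors.

**Lemma 2.** *Let $r_i$ be the smallest radius such that at least $K$ columns of $M$, including $M_i$, lie within distance $r_i$ of $M_i$. Then $\mathrm{TV}_K(M)\le\frac2n\sum_ir_i$.*

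*Proof.* Scan the columns in order of increasing $r_i$. Accept $i$ if $\|M_i-M_a\|>2r_i$ for every column $a$ accepted earlier. Then assign each column $i$ to a nearest accepted column, which is at distance at most $2r_i$.

Two accepted columns $a,a'$ are more than $2\max(r_a,r_{a'})$ apart. Hence all columns within $r_a$ of $M_a$ are assigned to $a$, and there are at least $K$ of them. The indicator matrix of the assignment is the required $K$-graph. ∎

## IV. Theoretical Analysis

### A. No configuration can fit the corruptions

We first fix some notation.

- Let $m_{ji}(u)=\mathbf 1[M_{ji}>u]$, and let $b_i=\|X_i-M_i\|$ be the loss of the clean sample.
- Let $e_i$ be defined like $\ell_i$, with $m$ in place of $x$. Then
$$e_i=\operatorname{avg}\big|L^1_{j,u}(w_i)-y_im_{ji}(u)\big|\ \ge\ y_i\|U_i-M_i\|. \tag{4}$$
- Let $\sigma_{ji}=-1$ on $\Omega$ and $\sigma_{ji}=1$ elsewhere. The variables $\xi_{ji}=\sigma_{ji}-\kappa$ are independent and centered, and $|\xi_{ji}|\le2$.
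- Put
$$\omega=4\sqrt{\frac{t\log n}{p}},\qquad \delta=\Big(\frac{128\,t}{\kappa^2K}\Big)^t+5\Big(\frac4\kappa\Big)^{2t}\sqrt{\frac{t\log n}{p}}.$$

**Lemma 3.** *With probability at least $1-n^{-4}$ over $\Omega$, the following holds for every choice of the exposed values and every configuration:*
$$\sum_i(\ell_i-y_ib_i)\ \ge\ \frac\kappa2\Big(\sum_ie_i-\delta\sum_iy_i\Big).$$

*Proof.* **Step 1: removing the adversary.** Fix $(j,u)$ and drop it from the notation. For $z\in\{0,1\}$,
$$|x_i-z|-|x_i-m_i|\ \ge\ \sigma_i|z-m_i|.$$
This is an equality outside $\Omega$, and it is the triangle inequality on $\Omega$. Define the linear forms
$$\theta_z=\sum_{i:\,m_i=z}w_i,\qquad N_z=\sum_{i:\,m_i=z}\xi_iw_i,$$
and put $e=L^0(\theta_1)+L^1(\theta_0)$, so that $\operatorname{avg}e=\sum_ie_i$. Multiplying the inequality by $L^z(w_i)\ge0$, summing over $i$ and $z$, and averaging gives
$$\sum_i(\ell_i-y_ib_i)\ \ge\ \operatorname{avg}\big[\kappa e+L^0(N_1)+L^1(N_0)\big]. \tag{5}$$

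**Step 2: removing the splitting.** The splitting may depend on the noise in row $j$, so we cannot yet use independence across rows. Put
$$F=\theta_0N_1+\theta_1N_0,\qquad N=N_1-N_0.$$
Then $(\theta_0+\theta_1)N_1=F+\theta_1N$ and $(\theta_0+\theta_1)N_0=F-\theta_0N$. By (b),
$$L^0(N_1)+L^1(N_0)=L(F)+L^0(\theta_1N)-L^1(\theta_0N). \tag{6}$$

Let $\eta=\kappa/2$. The two univariate polynomials $\eta\pm v+\eta^{1-2t}v^{2t}$ are nonnegative on $\mathbb R$, so they are sums of squares of polynomials of degree at most $t$. Substituting $v=N$ and using (d),
$$L^0(\theta_1N)\ \ge\ -\eta L^0(\theta_1)-\eta^{1-2t}L^0(\theta_1N^{2t}).$$
By (d) and (b), we also have $L^0(\theta_1N^{2t})\le L^0(N^{2t})$. In the same way,
$$-L^1(\theta_0N)\ \ge\ -\eta L^1(\theta_0)-\eta^{1-2t}L^1(N^{2t}).$$
The functional $L$ does not depend on $(j,u)$. Therefore (5) and (6) give
$$\sum_i(\ell_i-y_ib_i)\ \ge\ \eta\sum_ie_i+L(\operatorname{avg}F)-\eta^{1-2t}L(\operatorname{avg}N^{2t}). \tag{7}$$
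The two polynomials on the right depend only on $M$ and $\Omega$.

**Step 3: concentration of the coefficients.** For $I=(i_1,\dots,i_{2t})\in[n]^{2t}$, write $w_I=\prod_rw_{i_r}$ and $\xi_{jI}=\prod_r\xi_{ji_r}$. Then
$$\operatorname{avg}F=\sum_{i,i'}f_{ii'}w_iw_{i'},\qquad f_{ii'}=\frac1p\sum_j\xi_{ji}|M_{ji}-M_{ji'}|,$$
$$\operatorname{avg}N^{2t}=\sum_Ig_Iw_I,\qquad g_I=\frac1p\sum_ja_{jI}\,\xi_{jI},$$
where the numbers $a_{jI}=\int_0^1\prod_r(2m_{ji_r}(u)-1)\,du$ are deterministic and lie in $[-1,1]$.

Each coefficient is an average of $p$ independent bounded terms. By Hoeffding's inequality and a union bound,
$$|f_{ii'}|\le2\omega,\qquad |g_I-\mathbb Eg_I|\le4^t\omega\qquad\text{for all }i,i',I,$$
except with probability $4n^{2t}e^{-p\omega^2/2}\le n^{-4}$. Moreover $|\mathbb Eg_I|\le4^t$, and $\mathbb Eg_I=0$ if some index occurs exactly once in $I$.

**Step 4: repeated indices are rare.** If $L(1)=0$, then (a) and (b) force $L=0$ and there is nothing to prove. Otherwise, the numbers $L(w_I)/L(1)$ are the law of a random sequence of $2t$ indices.

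By (c), given the earlier indices, the next index takes any particular value with probability at most $1/K$. It thus repeats an earlier index with probability at most $2t/K$. If no index occurs exactly once, then at least $t$ positions are repeats. This has probability at most
$$\binom{2t}{t}(2t/K)^t\le(8t/K)^t.$$
We conclude that
$$L(\operatorname{avg}F)\ge-2\omega L(1),\qquad L(\operatorname{avg}N^{2t})\le4^t\big((8t/K)^t+\omega\big)L(1).$$
Substituting these bounds into (7), and using $L(1)=\sum_iy_i$, proves the lemma. ∎

### B. Competing with the clean graph

**Theorem 4.** *Let $M\in[0,1]^{p\times n}$ be arbitrary and let $\rho<1/2$. With probability at least $1-n^{-4}$, against any adaptive adversary, the estimate $\hat U$ given by any solution of (2) satisfies*
$$\mathrm{err}(\hat U)\ \le\ \frac2\kappa\,\mathrm{TV}_K(M)+\delta\ \le\ \frac{4}{\kappa n}\sum_ir_i+\delta.$$

*Proof.* Let $W$ attain $\mathrm{TV}_K(M)$. For each nonzero row $a$ of $W$, take $\mu_a=\sum_iW_{ai}$, $w^a_i=W_{ai}/\mu_a$ and $c_a=M_a$. By (3), this configuration is feasible for (2), and its cost is
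$$\sum_{a,i}W_{ai}\|X_i-M_a\|\le\sum_ib_i+n\,\mathrm{TV}_K(M).$$
An optimal configuration therefore has $\sum_i(\ell_i-b_i)\le n\,\mathrm{TV}_K(M)$. Lemma 3 and (4) give the first inequality, and Lemma 2 gives the second. ∎

### C. Data of low intrinsic dimension

For $A\ge1$ and $d\ge2$, let $\mathcal M_d(A)$ be the set of matrices whose columns can be covered by at most $(A/r)^d$ balls of radius $r$, for every $r\in(0,1]$. Such matrices can have full rank. The class $\mathcal M_d(16)$ contains:

- matrices $M_{ji}=f_j(z_i)$, where $z_i\in[0,1]^d$ and each $f_j$ is 1-Lipschitz for the sup norm;
- matrices $M_{ji}=g_j(B_{ji})$, where $B$ is any matrix of rank $d$ and the $g_j:\mathbb R\to[0,1]$ are unknown nondecreasing functions;
- binary matrices whose set of columns has VC dimension at most $d$.

The last two examples follow from Haussler's bound $e(d+1)(2e/r)^d$ on the $L_1$ packing numbers of a $[0,1]$-valued class of pseudo-dimension $d$ [19].

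**Corollary 5.** *Let $p\ge n$, $M\in\mathcal M_d(A)$ and $K=\lceil n^{1/(1+td)}\rceil$. With probability at least $1-n^{-4}$,*
$$\mathrm{err}(\hat U)\le C(A,\rho,t)\,n^{-1/(d+1/t)}.$$
*Conversely, for large $n$, every estimator has expected error at least $\frac\rho4n^{-1/d}$ for some $M\in\mathcal M_d(1)$ and some oblivious adversary.*

*Proof.* Cover the columns by balls of radius $r/2$. A column with $r_i>r$ lies in a ball that contains fewer than $K$ columns. The fraction of such columns is therefore at most $\min\{1,(K/n)(2A/r)^d\}$. Integrating over $r$ gives
$$\frac1n\sum_ir_i\le4A(K/n)^{1/d}.$$
For our choice of $K$, both $(K/n)^{1/d}$ and $K^{-t}$ are $O(n^{-1/(d+1/t)})$. So is $\sqrt{\log n/p}$, because $d+1/t\ge 2+1/t$. Theorem 4 gives the upper bound.

For the converse, let $M$ have independent Bernoulli entries of mean $\alpha=\frac12n^{-1/d}$, and let $Z=0$. Except with probability $ne^{-\alpha p/3}$, all columns lie within $2\alpha$ of zero. Then $M\in\mathcal M_d(1)$, since one ball suffices for $r\ge2\alpha$ and $n\le r^{-d}$ balls suffice for $r<2\alpha$.

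The pairs $(M_{ji},X_{ji})$ are independent. They equal $(1,0)$ with probability $\rho\alpha$, and $(0,0)$ with the larger probability $1-\alpha$. The Bayes error is thus at least $\rho\alpha$. For estimates in $[0,1]$, which we may assume, the exceptional event contributes at most $ne^{-\alpha p/3}=o(\alpha)$. ∎

### D. Remarks on the theoretical analysis

*Two graphs.* One can also solve (2) for $X^\top$ and keep the solution with the smaller loss per entry. Lemma 3 applies to both solutions. The bound then holds with $\min\{\mathrm{TV}_K(M),\mathrm{TV}_K(M^\top)\}$ and the larger of the two values of $\delta$.

*Linear time.* For a fixed target error on $\mathcal M_d(A)$, split the columns into blocks, split the rows at random into blocks, and solve (2) on each submatrix. Covering numbers do not increase on subsets of columns, and the variation on a fixed graph is preserved in expectation by the random split of the rows. Blocks whose size depends only on $A,d,\rho$ and the target therefore achieve that error in expectation. The total time is $O(np)$.

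## V. Exact Recovery of Clusterable Data

Theorem 4 controls an average, so it may miss a few small clusters. We find these by solving the program repeatedly on fresh samples, and letting the samples that are already well explained drop out.

**Theorem 6.** *Let $T=\lceil\sqrt{\log n}\,\rceil$ and $\Gamma=(C/\kappa)^{T+1}$, for a large enough absolute constant $C$. Suppose that every column of $M$ occurs at least $\Gamma\max\{K,\log(np)\}$ times, and that distinct columns are at distance at least $\Gamma\delta$. Then an algorithm running in time $\mathrm{poly}(p,n^t)$ returns $M$ exactly, with probability $1-O(n^{-2})$, against any oblivious adversary.*

For fixed $\rho$ we have $\Gamma=n^{o(1)}$. Take $p=n$, $K=\lceil n^{\epsilon/2}\rceil$ and $t=\lceil1/\epsilon\rceil$. For large $n$, it then suffices that every cluster has $n^\epsilon$ members and that distinct columns have $\ell_1$ distance at least $n^{1/2+\epsilon}$.

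### A. The algorithm

Put $\Lambda=8e^T$, $R_0=\Lambda\delta$ and $R_k=(6/\kappa)R_{k-1}$.

1. Assign the columns independently and uniformly to batches $I_1,\dots,I_{T+1}$. Start with the list of candidate centers $\mathcal A_0=\{0\}$.
2. For $k=1,\dots,T$, give each $i\in I_k$ the price $\pi_i=\min_{c\in\mathcal A_{k-1}}\|X_i-c\|-2R_{k-1}$. Over configurations on the columns $I_k$, solve
$$\min\ \sum_{i\in I_k}(\ell_i-\pi_iy_i)\quad\text{subject to }y_i\le1. \tag{8}$$
Form $\mathcal A_k$ by adding to $\mathcal A_{k-1}$ all estimates $U_i$ with $y_i>0$.
3. For $i\in I_{T+1}$, let $\hat c_i\in\mathcal A_T$ be nearest to $X_i$. Group $i$ with $i'$ if $\|\hat c_i-\hat c_{i'}\|\le4R_T/\kappa$. Compute the entrywise median of $X$ over each group.
4. Replace every column of $X$ by the nearest of these medians.

### B. Proof of Theorem 6

A *cluster* is a maximal set of equal columns of $M$. The following events hold together with probability $1-O(n^{-2})$.

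- The conclusion of Lemma 3 holds. It covers configurations on a batch, which extend to all columns by setting the other variables to zero.
- Every cluster, of size $n_a$ say, has between $n_a/(2(T+1))$ and $2n_a/(T+1)$ members in each batch. In particular it has at least $\Lambda K$. This follows from Chernoff's bound.
- In every row, fewer than half of the members of each cluster in $I_{T+1}$ are exposed. This follows from Hoeffding's inequality.
- For every $k\le T+1$, every $i\in I_k$, and every $c$ that belongs to $\mathcal A_{k-1}$ or is a column of $M$,
$$\kappa\|c-M_i\|-\delta\ \le\ \|X_i-c\|-b_i\ \le\ \|c-M_i\|. \tag{9}$$

The upper bound in (9) is the triangle inequality. For the lower bound, note that
$$\|X_i-c\|-b_i\ge\frac1p\sum_j\sigma_{ji}|c_j-M_{ji}|.$$
Because the adversary is oblivious, $c$ is independent of the $i$-th column of $\Omega$, given $Z$ and the batches. By Hoeffding's inequality, the right side is at least $\kappa\|c-M_i\|-\omega$ except with probability $n^{-8}$. There are $O(n^2)$ pairs $(i,c)$, and $\omega\le\delta$.

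**Progress in one round.** Let $n_k$ be the number of columns of $M$ at distance more than $R_k$ from $\mathcal A_k$. We claim that
$$n_k\le\frac6\Lambda\,n_{k-1}. \tag{10}$$
Write $R=R_{k-1}$. For $i\in I_k$, let $D_i$ be the distance from $M_i$ to $\mathcal A_{k-1}$, and let $h_i=\pi_i-b_i$. By (9) and $\delta\le R$,
$$\kappa D_i-3R\le h_i\le D_i-2R. \tag{11}$$
Call $i$ *active* if $D_i>R$. This depends only on the cluster of $i$. Let $\nu$ be the number of active columns in $I_k$.

We first bound the value of (8) from above. In each active cluster, select the columns of $I_k$ with $h_i>0$. If there are fewer than $K$, add other columns of that cluster from $I_k$ until there are $K$. Use the uniform neighborhood on each selected set, with weight equal to the size of the set and with the clean column as center.

By (3), the selected columns have $y_i=1$ and $\ell_i=b_i$. There are at most $\nu/(\Lambda K)$ active clusters, and each added column has $h_i\ge-3R$. Writing $h_i^+=\max(h_i,0)$, the value of (8) is therefore at most
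$$-\sum_{i\text{ active}}h_i^++\frac{3R\nu}{\Lambda}.$$

On the other hand, Lemma 3 shows that the value at the optimal configuration is at least
$$\sum_{i\in I_k}\Big[\frac\kappa2e_i-(h_i+\delta)y_i\Big].$$
The terms of inactive columns are nonnegative, since they have $h_i\le-R$. Comparing the two bounds and using $\delta\le R/\Lambda$, we obtain
$$\sum_{i\text{ active}}\Big[\frac\kappa2e_i+(1-y_i)h_i^+\Big]\le\frac{4R\nu}{\Lambda}. \tag{12}$$

Every term in (12) is nonnegative. Suppose that $i\in I_k$ and that $M_i$ is farther than $R_k=6R/\kappa$ from $\mathcal A_k$. Then $i$ is active, and $h_i\ge3R$ by (11). If $y_i>0$, then $U_i\in\mathcal A_k$, so (4) gives $\frac\kappa2e_i\ge3Ry_i$. The term of $i$ is thus at least $3R$.

Hence $I_k$ contains at most $4\nu/(3\Lambda)$ such columns. It contains at least $n_k/(2(T+1))$ of them, while $\nu\le2n_{k-1}/(T+1)$. This proves (10).

**The final steps.** By (10), $n_T<e^{-T^2}n\le1$. Every column of $M$ is therefore within $R_T$ of $\mathcal A_T$. By (9),
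$$\|\hat c_i-M_i\|\le2R_T/\kappa\qquad\text{for all }i\in I_{T+1}.$$
For large enough $C$ we have $\Gamma\delta>8R_T/\kappa$, so step 3 groups $I_{T+1}$ exactly by cluster. Each median is exact, because a strict majority of its entries is unexposed. Finally, (9) shows that each $X_i$ is strictly nearer to $M_i$ than to any different clean column. Step 4 returns $M$. ∎

## VI. Computational Complexity

Suppose that every column occurs at least $K$ times. If the clusters were known, medians would have expected error at most $e^{-\kappa^2K/2}$. For large $p$, Theorem 4 gives error $O(K^{-t})$ in time $\mathrm{poly}(p,n^t)$. We show that the nuclear norm stops at $t=1$, and that the growing cost of larger $t$ is unavoidable for statistical query algorithms.

### A. Comparison with the nuclear norm

**Proposition 7.** *Fix $\rho$. Let $p=n$, let $K\le\sqrt n$ divide $n$, and put $\alpha=c\rho^2/K$ for a small enough absolute constant $c$. Let $M$ consist of $n/K$ columns with independent Bernoulli$(\alpha)$ entries, each repeated $K$ times. Flip every exposed entry. With probability tending to one as $n\to\infty$, for every $\lambda>0$, every solution $U$ of (1) has $\mathrm{err}(U)\ge\alpha/5$.*

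*Proof.* With probability tending to one, $\|M\|_1=(1+o(1))\alpha n^2$ and $\|X-M\|_1=(1+o(1))\rho n^2$.

A matrix of size at most $n\times n$, with independent centered entries bounded by one and of variance at most $\alpha$, has operator norm $O(\sqrt{\alpha n}+\sqrt{\log n})$ with probability tending to one [20]. Repeating each column $K$ times multiplies this norm by $\sqrt K$. With $J$ the all-ones matrix, we get
$$\|M-\alpha J\|_{\rm op}\le C\rho\sqrt{cn}.$$

Suppose that a solution has $\|U-M\|_1\le\|M\|_1/4$. Comparing $U$ with $0$ in (1) gives $\|U\|_*\le\lambda\|U\|_1\le2\lambda\|M\|_1$. Hence
$$\tfrac12\|M\|_1\le\langle U,M-\alpha J\rangle\le2\lambda\|M\|_1\cdot C\rho\sqrt{cn},$$
so $\lambda\ge1/(4C\rho\sqrt{cn})$. Comparing $U$ with $X$ gives
$$\lambda\rho n^2/2\le\lambda\|X-U\|_1\le\|X\|_*\le n^{3/2},$$
so $\lambda\le2/(\rho\sqrt n)$. These two bounds contradict each other when $c$ is small. ∎

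For $K=n^\gamma$ with $0<\gamma<1/2$, Theorem 6 recovers this matrix exactly in polynomial time. For $K=n^{1/(d+1)}$, its $K^d$ distinct columns lie within $2\alpha$ of zero with high probability, so it belongs to $\mathcal M_d(1)$. The worst-case error of (1) on that class is thus at least of order $n^{-1/(d+1)}$.

### B. Hiding a cluster from low-order statistics

**Lemma 8.** *Let $2t\le K$ and $\alpha=\big(\rho^2t/(41K)\big)^t$. There is a permutation-invariant law $Q$ on $\{0,1\}^K$ with the following property. With probability $\alpha$, let $x$ be the all-ones vector. Otherwise, draw $z\sim Q$, and independently for each $i$ set $x_i=z_i$ with probability $\rho$ and $x_i=0$ with probability $1-\rho$. Then any $2t$ coordinates of $x$ are independent Bernoulli$(\rho/2)$ variables.*

*Proof.* Let $f$ be multilinear of degree at most $2t$. Under the uniform measure on $\{0,1\}^K$ we have $\|f\|_{L_2}\le e^{2t}\|f\|_{L_1}$ [21, Theorem 9.22].

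Let $z^\circ=(1/\rho,\dots,1/\rho)$. Expand $f$ in the orthonormal basis $\prod_{i\in S}(2z_i-1)$, which has at most $(eK/2t)^{2t}$ elements of degree at most $2t$. By Cauchy–Schwarz,
$$|f(z^\circ)|\le\Big(\frac2\rho\Big)^{2t}\Big(\frac{eK}{2t}\Big)^{t}\|f\|_{L_2}\le\Big(\frac{2e^3K}{\rho^2t}\Big)^t\|f\|_{L_1}\le\frac{\|f\|_{L_1}}{\alpha}.$$
By the Hahn–Banach theorem, there is a function $\psi$ with $|\psi|\le1$ and $\mathbb E[\psi f]=\alpha f(z^\circ)$ for all such $f$. Averaging over permutations makes $\psi$ symmetric.

Since $\mathbb E\psi=\alpha$, the function $(1-\psi)/(1-\alpha)$ is a probability density. Let $Q$ be the corresponding law. For a set $S$ of size $r\le2t$,
$$\mathbb E\prod_{i\in S}x_i=\alpha+\rho^r\big(2^{-r}-\alpha\rho^{-r}\big)=(\rho/2)^r.$$
These moments determine the law of any $2t$ coordinates. ∎

### C. A statistical query lower bound

Suppose that the pairs (clean row $m$, observed row $x$) are independent and identically distributed, with $m,x\in\{0,1\}^n$. A *statistical query algorithm* [22] adaptively submits $q$ functions $\varphi:\{0,1\}^n\to[0,1]$ and receives each $\mathbb E\varphi(x)$ up to an error $\tau$. It then outputs a denoiser $h:\{0,1\}^n\to[0,1]^n$, whose *risk* is $\frac1n\mathbb E\sum_i|h(x)_i-m_i|$. Its computation is otherwise unrestricted.

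**Theorem 9.** *Let $2t\le K\le\rho\sqrt n/20$. Consider any statistical query algorithm with*
$$\frac q\tau\le\frac18\Big(\frac{\rho n}{4K^2}\Big)^t.$$
*There are an instance in which every clean column occurs at least $K$ times, an oblivious adversary, and valid answers to the queries, for which the expected risk is at least*
$$\frac18\Big(\frac{\rho^2t}{41K}\Big)^t.$$

*Proof.* Take $\alpha$ and $Q$ from Lemma 8. Put $\beta=\rho/2$ and $\vartheta=2K/\sqrt{\rho n}\le\sqrt\rho/10$.

**The instance.** Choose disjoint sets $S_1,\dots,S_k$ of size $K$ uniformly at random, where $k=\lfloor n/(2K)\rfloor$. Let $S_0$ be the remaining columns. In each row, the blocks are generated independently:

- On $S_0$, the clean entries are $0$ and $Z$ consists of uniform bits.
- On each $S_a$ with $a\ge1$, the clean entries and $Z$ are all $1$ with probability $\alpha$. Otherwise the clean entries are $0$ and $Z$ is drawn from $Q$.

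Let $\mathcal D$ be the law of the observed row. It is Bernoulli$(\beta)$ on $S_0$ and has the law of Lemma 8 on every other block.

Each query is answered by rounding its true value down to a grid of spacing $\tau$, with a fresh uniform offset. Two values $v,v'$ round differently with probability at most $|v-v'|/\tau$. It suffices to bound the risk on average over all these random choices.

**A Fourier estimate.** Let $\varphi$ be a $[0,1]$-valued function of $n'\ge n/2$ independent Bernoulli$(\beta)$ bits. Choose a uniformly random set $S$ of a fixed size at most $K$. Resample the bits in $S$ from a law whose marginals on any $r$ coordinates are still those of independent Bernoulli$(\beta)$ bits. Let $\Delta_S$ be the resulting change in $\mathbb E\varphi$.

Expand $\varphi$ in the orthonormal basis
$$\chi_B=\prod_{i\in B}\frac{x_i-\beta}{\sqrt{\beta(1-\beta)}},\qquad|\chi_B|\le\beta^{-|B|/2}.$$
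Only sets $B\subseteq S$ with $|B|>r$ contribute to $\Delta_S$. For $|B|=s$ we have $\mathbb P(B\subseteq S)\le(K/n')^s$, and Cauchy–Schwarz gives $\sum_{|B|=s}|\hat\varphi(B)|\le(n')^{s/2}$. Hence
$$\mathbb E_S|\Delta_S|\le\sum_{s>r}\Big(\frac K{\sqrt{\beta n'}}\Big)^s\le2\vartheta^{r+1}. \tag{13}$$
The same bound holds if $\varphi$ also depends on further independent variables, since these can be averaged out first.

**The algorithm does not see $S_1$.** Condition on $S_2,\dots,S_k$, and put $V=S_0\cup S_1$. Then $S_1$ is a uniform $K$-subset of $V$, and $|V|\ge n/2+K$. Let $\mathcal D_0$ be obtained from $\mathcal D$ by making all coordinates in $V$ independent Bernoulli$(\beta)$.

Run the algorithm on $\mathcal D_0$ with the same coins and offsets. Its queries and its output $h_0$ are independent of $S_1$. By (13) with $r=2t$, each of these queries is answered differently under $\mathcal D$ with probability at most $\vartheta^{2t}/\tau$. The true output $h$ therefore satisfies
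$$\mathbb P(h\ne h_0)\le q\vartheta^{2t}/\tau\le\tfrac18. \tag{14}$$

**Such a denoiser must err.** For a denoiser $g$, define under the true law of the rows
$$a(g)=\mathbb E\Big[\frac1K\sum_{i\in S_1}(1-g(x)_i)\ \Big|\ m=1\text{ on }S_1\Big],\qquad b(g)=\mathbb E\,\frac1{|S_0|}\sum_{i\in S_0}g(x)_i.$$
Let $G(g)=a(g)+\min\{1,b(g)/\beta\}$, which lies in $[0,2]$.

The blocks $S_1,\dots,S_k$ play symmetric roles and contain at least $n/4$ columns. Also $|S_0|\ge n/2$ and $\alpha\le\beta$. The expected risk is thus at least
$$\frac\alpha4\,\mathbb Ea(h)+\frac12\,\mathbb Eb(h)\ \ge\ \frac\alpha4\,\mathbb EG(h). \tag{15}$$

Fix $h_0$, and let $v=\mathbb E_{\mathcal D_0}\frac1{|V|}\sum_{i\in V}h_0(x)_i$. To bound $a(h_0)$, choose a uniform $i\in V$, and then choose the other $K-1$ members of $S_1$.

Forcing $x_i=1$ multiplies the mean of $h_0(x)_i$ by at most $1/\beta$. Forcing the other $K-1$ bits to $1$ changes it by at most $2\vartheta$ on average, by (13) with $r=0$. Since also $a(h_0)\ge0$,
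$$\mathbb E_{S_1}a(h_0)\ge1-\min\{1,v/\beta\}-2\vartheta.$$
Applying (13) with $r=2t$ to the function that defines $v$ gives
$$\mathbb E_{S_1}\big(v-b(h_0)\big)^+\le K/|V|+\vartheta^2.$$
Together with $K\le\rho\sqrt n/20$, these bounds yield
$$\mathbb EG(h_0)\ge1-2\vartheta-\frac{K/|V|+\vartheta^2}{\beta}\ge\frac34.$$
By (14), $\mathbb EG(h)\ge1/2$. By (15), the expected risk is at least $\alpha/8$. ∎

### D. Overall Complexity

Program (2) itself fits the statistical query model. After the splittings are optimized out, it minimizes the mean over rows of a bounded convex function of $L$, in dimension $n^{O(t)}$. Such a problem can be solved to accuracy $\epsilon$ with $q$ and $1/\tau$ polynomial in the dimension and in $1/\epsilon$ [23]. The proof of Lemma 3, with expectations in place of row averages, then gives risk $O(K^{-t})$ when every column occurs at least $K$ times.

So, for fixed $t$ and $K\le n^{1/3}$, risk $O(K^{-t})$ is attained at cost $n^{O(t)}$, and risk below a small constant times $K^{-t}$ requires cost $n^{\Omega(t)}$.

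The same holds for the exponent in Corollary 5. Take $K=\lceil n^{1/(1+td)}\rceil$ and $p\ge n$ rows in Theorem 9. There are at most $n/K\le(2\alpha)^{-d}$ distinct columns, and with high probability they all lie within $2\alpha$ of zero. Hence $M\in\mathcal M_d(1)$. No statistical query algorithm of polynomial cost attains the exponent $1/d$, although every smaller exponent is attained by one. Table I summarizes these bounds.

**Table I.** Worst-case error on $\mathcal M_d(A)$ for $p=n$, up to constants.

| Method | Error |
|---|---|
| Nuclear norm program (1), any $\lambda$ | at least $n^{-1/(d+1)}$ |
| Program (2), time $n^{O(t)}$ | at most $n^{-1/(d+1/t)}$ |
| Statistical queries with $q/\tau\le n^{t/4}$ | at least $n^{-1/(d+1/t)}$ |
| Any estimator | at least $n^{-1/d}$ |

The separation $n^{1/2+\epsilon}$ in Theorem 6 meets a different barrier. Let $M$ be the indicator of a hidden square block of side $n^{1/2-\epsilon}$, and let $Z$ be the all-ones matrix. Then $X$ is a random bipartite graph of density $\rho$ with a planted biclique. Lowering the exponent below $1/2$ would recover such bicliques in polynomial time, which is widely conjectured to be impossible [16].

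## VII. Conclusion

Graph smoothness alone suffices for robust recovery, even when the graph is unknown and almost half of the entries are overwritten. A convex program competes with the nearest neighbor graph of the clean data, approaches the minimax exponent for data of low intrinsic dimension, and provably outperforms the nuclear norm there. The price of not knowing the graph is computational: each further power of $K$ in accuracy costs a further power of $n$ in time.

Our lower bound covers statistical query algorithms, not all algorithms, and exact recovery is proved only against an oblivious adversary. The semidefinite programs are also far more expensive than the method of [1], and we report no experiments. Finding a practical algorithm with the guarantee of Theorem 4 for small $t$ remains open.
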